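# Optimal reinsurance and the stability of reinsurance pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the endogenous reinsurance problem of Kiesel and Rüschendorf on an atomless $L^p$, $1<p<\infty$. First we characterize optimal contracts without their well-posedness condition, for monotone convex risk functionals that are finite on constants, continuous convex pricing rules and positive budgets. We then strengthen their statement that pooling lowers the total risk to the existence of an arrangement on which no subgroup can improve. Here the risk functionals are monotone, quasi-convex, lower semicontinuous and law invariant, and the stand-alone risks are finite. The result holds under any dependence if the convex, lower semicontinuous, law invariant pricing rule is subadditive. For the variance principle and all convex mean value principles it holds on a class of negatively dependent losses. This class includes independent losses and Gaussian copulas with non-positive correlations. Negative association alone is shown to be insufficient.

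2020 *Mathematics Subject Classification*: 91G05, 91A12, 60E15.

*Key words and phrases*: optimal reinsurance, Kuhn–Tucker conditions, core, negative dependence.

**1. Introduction.** The optimal design of insurance contracts goes back to Arrow (1963) and, for convex premiums, to Deprez and Gerber (1985). Later treatments with general risk functionals include Balbás et al. (2009), Acciaio et al. (2023), and Shyamalkumar and Wang (2026). Kiesel and Rüschendorf (2013), cited below as [KR], considered the problem

$$\operatorname*{argmin}_{R\in\mathcal R(X),\ \pi(R)\le c}\ \varrho(X-R+\pi(R)). \tag{1.1}$$

Here $X$ is a loss, $c$ is a budget, and $\mathcal R(X)$ consists of the $\sigma(X)$-measurable coverages with $0\le R\le X$. They characterize the solutions by Kuhn–Tucker conditions, for one and for several insurance takers (Theorems 2.9 and 2.11, Corollary 3.6). For subadditive $\pi$ they go on to compare a pool with its members acting alone (Theorem 4.3). We extend both parts.

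The characterization in [KR] assumes that the objective is $L^p$-continuous at some admissible coverage. This never holds for exponential utility or for the maximal loss. We show that it suffices for $\varrho$ to be finite on constants, given a continuous $\pi$ and $c>0$. For law invariant, lower semicontinuous $\varrho$ the subgradients required in [KR] then exist automatically at an optimum.

A lower total risk does not keep a pool together, since a subgroup may leave and buy its own contract. Our main result, Theorem 4.3, gives conditions under which the pool can be arranged so that no subgroup wants to do so. Stability in this sense was studied for risk exchanges by Baton and Lemaire (1981) and Suijs et al. (1998). The closest result we know is Theorem 3 of Blier-Wong and Lauzier (2026). It gives a non-empty core for convex cash invariant risk measures when there is no outside insurer. In Asimit and Boonen (2018) and Meng (2026) the insurers are themselves players.

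In our model every subgroup can buy at the same tariff $\pi$. For subadditive $\pi$ the market game argument of Shapley and Shubik (1969) can be adapted. The variance and exponential principles, however, charge more than proportionally for large contracts, and this favours splitting. We prove that stability survives for them on a class of independent and negatively dependent losses. The proof rests on an extension of Finner's (1992) inequality to such losses and to all convex mean value principles.

Let $(\Omega,\mathcal F,\mathbf P)$ be atomless, $1<p<\infty$ and $1/p+1/q=1$. A *risk functional* is a monotone map $\varrho:L^p\to(-\infty,\infty]$ with $\varrho(0)=0$. A *pricing rule* is a convex, lower semicontinuous map $\pi:L^p_+\to[0,\infty]$ with $\pi(0)=0$. We call $\pi$ *continuous* if it is the restriction of a real continuous convex function on $L^p$, to which $\partial\pi$ then refers. A functional is *risk averse* if it is increasing for the convex order $\le_{\rm cx}$. For lower semicontinuous quasi-convex functionals this is the same as law invariance (Bellini et al. (2021)). "Increasing" is always meant in the weak sense.

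Section 2 treats one insurance taker and Section 3 a pool. Section 4 contains the stability theorem and examples that mark its limits. The underlying inequality is proved in Appendix A, and Appendix B states the classical results we use.

**2. A single insurance taker.** In this section $\varrho$ is a convex risk functional that is finite on constants, $\pi$ is continuous, $X\in L^p_+$ and $c>0$. For large $d$ the coverage $R=(X-d)^+$ satisfies

$$\pi(R)<c,\qquad \varrho(X-R+c)\le\varrho(d+c)<\infty. \tag{2.1}$$

In particular (1.1) has a finite value. We fix $R_0\in\mathcal R(X)$ with $\pi(R_0)\le c$ and put

$$K_0:=X-R_0,\qquad m_0:=\pi(R_0),\qquad L_0:=K_0+m_0 .$$

**2.1. General risk functionals.** We use one multiplier $Z$ for the retained loss and a separate one, $z$, for cash.

THEOREM 2.1. *$R_0$ solves (1.1) if and only if there are a $\sigma(X)$-measurable $Z\in L^q$, a $Y\in\partial\pi(R_0)$ and numbers $z,\lambda\ge0$ such that*

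$$\varrho(K+m)\ge\varrho(L_0)+\mathbf E[Z(K-K_0)]+z(m-m_0) \tag{2.2}$$

*for all $\sigma(X)$-measurable $K\in L^p_+$ and all $m\in\mathbb R$, and, with $\kappa:=z+\lambda$,*

$$\begin{aligned}&Z\le\kappa\,\mathbf E[Y|X]\ \text{ on }\{R_0<X\},\\ &Z\ge\kappa\,\mathbf E[Y|X]\ \text{ on }\{R_0>0\},\qquad \lambda(m_0-c)=0.\end{aligned} \tag{2.3}$$

*Proof.* Condition (2.3) gives

$$\mathbf E[Z(R-R_0)]\le\kappa\,\mathbf E[Y(R-R_0)]\le\kappa(\pi(R)-m_0),\qquad R\in\mathcal R(X). \tag{2.4}$$

Together with (2.2) this yields $\varrho(X-R+\pi(R))-\varrho(L_0)\ge\lambda(c-\pi(R))$, which proves sufficiency.

Let $R_0$ be optimal. By monotonicity $(R_0,m_0)$ minimizes $\varrho(X-R+m)$ on $\mathcal R(X)\times\mathbb R$ subject to $\pi(R)\le m$ and $\pi(R)\le c$. By (2.1) the Slater condition holds. So (B1) provides $z,\lambda\ge0$ with $\lambda(m_0-c)=0$ such that $(R_0,m_0)$ minimizes

$$\varrho(X-R+m)-zm+\kappa\pi(R)$$

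on $\mathcal R(X)\times\mathbb R$. On $E:=L^p(\sigma(X))$ define

$$\varphi(K):=\inf_{m\in\mathbb R}\{\varrho(K+m)-zm\}\quad\text{for }K\ge0,$$

and $\varphi:=\infty$ elsewhere. This function is convex, and it is increasing on $E_+$. Taking $R=X$ above shows that $\varphi(0)>-\infty$, so $\varphi$ is proper. Moreover $\varphi(K_0)=\varrho(L_0)-zm_0$, and $R_0$ minimizes $\varphi(X-R)+\kappa\pi(R)$ on $\mathcal R(X)$.

As $\pi$ is continuous, the sum rule gives $Y\in\partial\pi(R_0)$ such that $K_0$ minimizes $\varphi(K)-\mathbf E[HK]$ over $K\in E$ with $0\le K\le X$, where $H:=\kappa\mathbf E[Y|X]$. We remove the upper bound by means of the continuous convex penalty $\psi(K):=\mathbf E[H^+(K-X)^+]$. For $K\in E_+$,

$$\varphi(K)+\psi(K)-\mathbf E[HK]\ge\varphi(K\wedge X)-\mathbf E[H(K\wedge X)].$$

Hence $K_0$ minimizes the left-hand side on all of $E$. The sum rule in $E$ now gives $H=Z+W$ with $Z\in\partial\varphi(K_0)$ and $W\in\partial\psi(K_0)$.

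The first inclusion implies (2.2). The second gives $\mathbf E[W(K-K_0)]\le0$ for all $K\in E$ with $K\le X$. Thus $W\ge0$ and $\mathbf E[WR_0]\le0$, and (2.3) follows. ∎

**2.2. Risk averse functionals.** Under risk aversion the two multipliers merge into one subgradient.

THEOREM 2.2. *Let $\varrho$ be risk averse in addition. Then $R_0$ solves (1.1) if and only if (2.3) holds with $\kappa=\mathbf E[Z]+\lambda$ for some $\sigma(X)$-measurable $Z\in\partial\varrho(L_0)\subset L^q$, some $Y\in\partial\pi(R_0)$ and some $\lambda\ge0$.*

*Proof.* Subgradients of a monotone functional are non-negative. So sufficiency is the case $z=\mathbf E[Z]$ of Theorem 2.1.

Conversely, take $Z,z$ from that theorem and put $a:=\mathbf E[ZK_0]+zm_0-\varrho(L_0)$. Since $\mathbf E[K|X]\le_{\rm cx}K$, inequality (2.2) extends to

$$\varrho(K+m)\ge\mathbf E[ZK]+zm-a,\qquad K\in L^p_+,\ m\in\mathbb R. \tag{2.5}$$

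The choice $(K,m)=(K_0+1,m_0-1)$ shows that $\mathbf E[Z]\le z$. We construct a $\sigma(X)$-measurable $Z'\ge Z$ in $L^q$ with $\mathbf E[Z']=z$ and

$$\varrho(L)\ge\mathbf E[Z'L]-a,\qquad L\in L^p. \tag{2.6}$$

If $\mathbf E[Z]=z$, let $Z':=Z$. Then (2.5) gives (2.6) for $L$ bounded below. For general $L$, replace $L$ on $\{L\le-k\}$ by its mean over this set. The resulting variables are bounded below, are dominated by $L$ in convex order, and tend to $L$ in $L^p$. So (2.6) holds for $L$.

If $\mathbf E[Z]<z$, choose $t$ with $\mathbf E[Z\vee t]=z$ and let $Z':=Z\vee t$. Put $\alpha:=\mathbf P(Z<t)>0$ and write $Z=F_Z^{-1}(U)$ with $U$ uniform. Given $L\in L^p$, let $m$ be the mean of $F_L^{-1}(U)$ over $\{U<\alpha\}$. Let $L'$ equal $m$ on this set and $F_L^{-1}(U)$ off it. Then $m\le L'$ and $L'\le_{\rm cx}L$. On $\{U<\alpha\}$ we have $Z'=t$, and off it $Z'=Z$. Therefore

$$\begin{aligned}\varrho(L)+a&\ge\varrho(L')+a\ge\mathbf E[Z(L'-m)]+zm\\&=\mathbf E[Z'L']=\mathbf E[Z'F_L^{-1}(U)]\ge\mathbf E[Z'L],\end{aligned}$$

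the last step being the Hardy–Littlewood inequality. This proves (2.6).

At $L=L_0$, inequality (2.6) reads $0\ge\mathbf E[(Z'-Z)K_0]$. Hence $Z'=Z$ on $\{R_0<X\}$, and (2.6) is an equality at $L_0$. So $Z'\in\partial\varrho(L_0)$, and $Z'$ satisfies (2.3). ∎

REMARKS 2.3. (a) Theorem 2.2 applies to $\varrho(L)=\log\mathbf E[e^L]$ and to $\varrho(L)=\operatorname{ess\,sup}L$. Both are infinite on a dense subset of $L^p$, so condition (2.16) of [KR] fails for them.

(b) The conditional expectation in (2.3) reflects that coverages are functions of $X$. If $\pi$ is risk averse on $L^p$, then $\mathbf E[Y|X]\in\partial\pi(R_0)$. In that case we obtain conditions (2.20)–(2.23) of [KR].

**3. A pool of insurance takers.** Let $N=\{1,\dots,n\}$. Member $i$ has a loss $X_i\in L^p_+$, a budget $c_i\in\mathbb R_+$ and a risk functional $\varrho_i$. For a non-empty $S\subseteq N$ put $X_S:=\sum_{i\in S}X_i$ and $c_S:=\sum_{i\in S}c_i$. For $x\in\mathbb R^n$ put $x(S):=\sum_{i\in S}x_i$.

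An *arrangement* of $S$ consists of a coverage $R\in\mathcal R(X_S)$ with $\pi(R)\le c_S$ and shares $L_i\in L^p_+$, $i\in S$, such that

$$\sum_{i\in S}L_i=X_S-R+\pi(R). \tag{3.1}$$

Shares are non-negative, as in Section 4 of [KR]. The arrangement is *regular* if $R=I(X_S)$ for an increasing 1-Lipschitz function $I$ with $0\le I(x)\le x$. In a *relaxed arrangement*, $R$ may be any random variable with $0\le R\le X_S$ and $\pi(R)\le c_S$, and (3.1) is required only with "$\ge$". We define

$$\begin{aligned}C(S)&:=\{x\in\mathbb R^S\mid \text{some arrangement of $S$ has }\varrho_i(L_i)\le x_i\text{ for all }i\in S\},\\ V(S)&:=\inf\{x(S)\mid x\in C(S)\}.\end{aligned}$$

Thus $V(S)$ is the least total risk of $S$, and an arrangement attaining it is called *optimal*.

**3.1. Reduction to regular arrangements.** Shares whose sum is at least some $M\ge0$ can be scaled down proportionally to have sum $M$. This raises no member's risk.

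LEMMA 3.1. *Let $L_i\in L^p_+$ and $M,M'\in L^p$ with $\sum_iL_i\ge M$ and $M'\le_{\rm cx}M$. Then there are $L_i'\in L^p_+$ with $L'_i\le_{\rm cx}L_i$ and $\sum_iL'_i\ge M'$.*

*Proof.* By (B2) and gluing, an auxiliary space carries copies $\widetilde M'$ of $M'$ and $(\widetilde M,(\widetilde L_i)_i)$ of $(M,(L_i)_i)$ with $\mathbf E[\widetilde M|\widetilde M']=\widetilde M'$. Write $\mathbf E[\widetilde L_i|\widetilde M']=h_i(\widetilde M')$ and take $L_i':=h_i(M')$. ∎

LEMMA 3.2. *Let $\pi$ and the $\varrho_i$ be risk averse. For each relaxed arrangement $(R,(L_i))$ of $S$ there is a regular arrangement $(R',(L'_i))$ with $\varrho_i(L_i')\le\varrho_i(L_i)$ for all $i\in S$.*

*Proof.* By (B3) there is an increasing 1-Lipschitz $f$ such that $R':=f(X_S)$ satisfies $R'\le_{\rm cx}R$ and $X_S-R'\le_{\rm cx}X_S-R$. The convex order preserves non-negativity, so $R'=I(X_S)$ a.s. with $I(x):=x\wedge f(x)^+$. Also $\pi(R')\le\pi(R)$. Apply Lemma 3.1 with $M=X_S-R+\pi(R)$ and $M'=X_S-R'+\pi(R)$, and scale the shares down. ∎

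COROLLARY 3.3. *If the $\varrho_i$ are also quasi-convex and lower semicontinuous, then $C(S)$ is closed, and $V(S)$ is attained when it is finite.*

*Proof.* Arrangements satisfy $0\le R\le X_S$ and $0\le L_i\le X_S+c_S$, so every sequence of them has a weakly convergent subsequence. The relaxed arrangements form a closed convex set, which therefore contains the limit. The $\varrho_i$ are weakly lower semicontinuous, and Lemma 3.2 shows that $C(S)$ is closed. Attainment follows from $C(S)\subseteq\mathbb R^S_+$. ∎

**3.2. Optimal arrangements.** The next result needs no well-posedness, exactness or subdifferentiability hypothesis.

THEOREM 3.4. *Let the $\varrho_i$ be convex and risk averse, with at least one of them finite on constants. Let $\pi$ be continuous and $c_N>0$. An arrangement $(R_0,(L_i))$ of $N$ is optimal if and only if there are a $\sigma(X_N)$-measurable $Z\in L^q_+$, a $Y\in\partial\pi(R_0)$ and $\lambda\ge0$ such that (2.3) holds with $X=X_N$, $c=c_N$, $\kappa=\mathbf E[Z]+\lambda$, and*

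$$\varrho_i(L)\ge\varrho_i(L_i)+\mathbf E[Z(L-L_i)]\qquad\text{for all }L\in L^p_+,\ i\in N. \tag{3.2}$$

*Proof.* Put

$$\widehat\varrho(M):=\inf\Big\{\sum_i\varrho_i(M_i)\Bigm| M_i\in L^p_+,\ \sum_iM_i\ge M\Big\}.$$

This is a non-negative convex risk functional, finite on constants. By Lemma 3.1 it is risk averse. The arrangement is optimal exactly when $R_0$ solves (1.1) for $\widehat\varrho$ and $\widehat\varrho(L_0)=\sum_i\varrho_i(L_i)$.

In that case Theorem 2.2 gives $Z\in\partial\widehat\varrho(L_0)$ satisfying (2.3). Then (3.2) follows from

$$\varrho_i(L)+\sum_{j\ne i}\varrho_j(L_j)\ge\widehat\varrho(L_0+L-L_i).$$

Conversely, sum (3.2) over $i$ and use $Z\ge0$. This gives $\widehat\varrho(L_0)=\sum_i\varrho_i(L_i)$ and $Z\in\partial\widehat\varrho(L_0)$, so Theorem 2.2 applies again. ∎

**4. Whether to stay in the pool or leave it.** The comparison in [KR] is the inequality

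$$V(N)\le\sum_{i\in N}V(\{i\}). \tag{4.1}$$

We ask for more.

DEFINITION 4.1. An arrangement $(R,(L_i))$ of $N$ is *stable* if no $S\subseteq N$ has an arrangement $(R',(L_i'))$ with $\varrho_i(L'_i)<\varrho_i(L_i)$ for all $i\in S$. A *stable split* is a vector $x\in\mathbb R^n$ with $x(N)=V(N)$ and $x(S)\le V(S)$ for all $S$.

These are the cores of the game without and with transferable risk. The existence of either implies (4.1).

**4.1. The stability theorem.** A *mean value principle* has the form $\pi_v(R)=v^{-1}(\mathbf E[v(R)])$, where $v:\mathbb R_+\to\mathbb R_+$ is convex and strictly increasing with $v(0)=0$. The functional $\pi_v$ is convex, for instance, in the cases $a^{-1}\log\mathbf E[e^{aR}]$ and $\|R+b\|_r-b$, where $a>0$, $b\ge0$ and $r\ge1$.

Let $\mathcal P$ be the smallest class that is closed under suprema and positive linear combinations and contains

- all risk averse subadditive pricing rules,
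- the variance,
- all convex mean value principles.

Its elements are risk averse pricing rules. One of them is the variance principle $(1+\theta)\mathbf E[R]+a\operatorname{Var}(R)$ with $\theta,a\ge0$.

DEFINITION 4.2. A random vector $\xi=(\xi_1,\dots,\xi_d)$ with finitely many values is *competing* if $\sum_k\xi_k$ is constant and

$$\operatorname{Cov}\big(1_{\{\xi_j>s\}},1_{\{\xi_k>t\}}\bigm|\xi\in Q\big)\le0$$

for all $j\neq k$, all $s,t$, and every product of intervals $Q$ with $\mathbf P(\xi\in Q)>0$. The class $\mathcal N$ consists of the limits in distribution of vectors

$$\big(\phi_i((\xi_k)_{k\in B_i})\big)_{i\in N},$$

where $\xi$ is competing, the index sets $B_i$ are disjoint and the $\phi_i$ are increasing.

By Proposition A.1, $\mathcal N$ contains all independent losses and all losses having a Gaussian copula with non-positive correlations. It also contains portfolios with strongly Rayleigh claim indicators and independent claim sizes.

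THEOREM 4.3. *Let the $\varrho_i$ be quasi-convex, lower semicontinuous and risk averse, with $V(\{i\})<\infty$. Suppose that either*

(A) *$\pi$ is risk averse and subadditive, or*

(B) *$\pi\in\mathcal P$ and $(X_1,\dots,X_n)\in\mathcal N$.*

*Then $N$ has a stable arrangement. If the $\varrho_i$ are convex, it also has a stable split. The same holds for every subgroup in place of $N$.*

*Proof.* Subgroups inherit the hypotheses, so it suffices to treat $N$. Call weights $w_S\ge0$ *balanced* if $\sum_{S\ni i}w_S=1$ for each $i$. For balanced weights and coverages $R_S=I_S(X_S)$ of regular form we have

$$\pi\Big(\sum_Sw_SR_S\Big)\le\sum_Sw_S\,\pi(R_S). \tag{4.2}$$

In case (B) this is Theorem A.3. In case (A), convexity and subadditivity give $\pi(tR)\le k\pi(tR/k)\le t\pi(R)$ for integers $k\ge t>0$, and (4.2) follows.

Take an arrangement $(R_S,(L_i^S))$ of each $S$ with $w_S>0$. By Lemma 3.2 we may assume that these are regular. Put

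$$R:=\sum_Sw_SR_S,\qquad L_i:=\sum_{S\ni i}w_SL_i^S .$$

Balancedness gives $\sum_Sw_SX_S=X_N$ and $\sum_Sw_Sc_S=c_N$. Hence $0\le R\le X_N$, and (4.2) yields $\pi(R)\le c_N$ and

$$\sum_iL_i=X_N-R+\sum_Sw_S\pi(R_S)\ge X_N-R+\pi(R).$$

So $(R,(L_i))$ is a relaxed arrangement of $N$. By Lemma 3.2 there is an arrangement of $N$ in which member $i$ has risk at most $\varrho_i(L_i)$.

Now $L_i$ is a convex combination of the $L_i^S$, so its risk is at most the largest of theirs. Thus $x\in C(N)$ whenever $(x_i)_{i\in S}\in C(S)$ for all $S$ with $w_S>0$. Applied to the singletons within a subgroup, this also shows that every $C(S)$ is non-empty. The sets $C(S)$ are closed by Corollary 3.3, and Scarf's theorem (B4) gives a stable arrangement.

If the $\varrho_i$ are convex, then $\varrho_i(L_i)\le\sum_{S\ni i}w_S\varrho_i(L_i^S)$. Hence $V(N)\le\sum_Sw_SV(S)$, and (B5) gives a stable split. ∎

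The multipliers of Section 3 produce a stable split, in the manner of Owen (1975).

COROLLARY 4.4. *Assume the hypotheses of Theorems 3.4 and 4.3. Let $(R_0,(L_i))$ be optimal, with multipliers $Z,\lambda,\kappa$. Let $g(S)$ be the supremum of $\mathbf E[ZR]-\kappa\pi(R)$ over all $R=I(X_S)$ of regular form. Then there is $a\in\mathbb R^n$ with*

$$a(N)=\mathbf E[ZR_0]-\kappa\pi(R_0),\qquad a(S)\ge g(S)\ \text{ for all }S.$$

*For every such $a$, a stable split is given by*

$$x_i:=\varrho_i(L_i)+\mathbf E[Z(X_i-L_i)]-\lambda c_i-a_i .$$

*Proof.* By (2.4), $R_0$ maximizes $\mathbf E[ZR]-\kappa\pi(R)$ on $\mathcal R(X_N)$. Conditioning on $X_N$ shows that it does so among all $R$ with $0\le R\le X_N$. By (4.2), $\sum_Sw_Sg(S)$ is at most this maximum for all balanced $w$. So $a$ exists by (B5) with signs reversed.

Equations (3.1) and $\lambda\pi(R_0)=\lambda c_N$ give $x(N)=V(N)$. For a regular arrangement $(R,(L_i'))$ of $S$, summing (3.2) gives

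$$\sum_{i\in S}\varrho_i(L'_i)\ge x(S)+a(S)-\big(\mathbf E[ZR]-\kappa\pi(R)\big)+\lambda(c_S-\pi(R))\ge x(S).$$

By Lemma 3.2, $V(S)\ge x(S)$. ∎

**4.2. The role of the assumptions.** Risk aversion cannot simply be omitted, even for (4.1). Let $\mathbf P(A)=1/2$, $X_1=1_A$ and $X_2=1_{A^c}$. Take $c_i=1$, $\pi(R)=\mathbf E[R^+]$ and $\varrho_i(L)=\mathbf E[L^+|A]$. Then $V(\{1\})\le1/2$ and $V(\{2\})=0$. The pooled loss is constant, so $V(N)=1$.

Thus Theorem 4.3 of [KR] needs an additional hypothesis. Its proof treats a sum of individual coverages as a function of the pooled loss. Lemma 3.2 supplies this step under risk aversion.

To examine (A) and (B), we first note that a pricing rule with $\pi(b)=b$ for all constants $b\ge0$ satisfies

$$\pi(W+b)\le\pi(W)+b,\qquad W\in L^p_+,\ b\ge0. \tag{4.3}$$

Indeed, convexity gives $\pi((1-\varepsilon)W+b)\le(1-\varepsilon)\pi(W)+b$, and we let $\varepsilon\downarrow0$.

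LEMMA 4.5. *Let $\pi$ be monotone with $\pi(b)=b$ for all $b\ge0$. Let $\varrho_i=\operatorname{ess\,sup}$ and $c_i\ge\pi(X_N)$ for all $i$. If $N$ has a stable arrangement or a stable split, then $\pi(X_N)\le\sum_Sw_S\pi(X_S)$ for all balanced $w$.*

*Proof.* An arrangement of $S$ with finite risks $x_i$ satisfies $X_S\le R+b$, where $b=x(S)-\pi(R)\ge0$. So $\pi(X_S)\le x(S)$ by (4.3). Conversely, full insurance with constant shares realizes every $x\in\mathbb R^S_+$ with $x(S)=\pi(X_S)$. Hence $V(S)=\pi(X_S)$.

The risks $x_i$ in a stable arrangement are finite and satisfy $x(S)\le\pi(X_S)$. Otherwise those members of $S$ with $x_i>0$ could all gain by insuring fully. In either case of the lemma, therefore,

$$\pi(X_N)\le x(N)=\sum_Sw_Sx(S)\le\sum_Sw_S\pi(X_S).\qquad ∎$$

PROPOSITION 4.6. *Let the budgets be arbitrary and let the $\varrho_i$ range over the functionals allowed in Theorem 4.3.*

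(a) *Let $\pi$ be finite, monotone and risk averse, with $\pi(b)=b$ for all $b\ge0$. Stable arrangements always exist, whatever the losses, if and only if $\pi$ is subadditive.*

(b) *Let $\pi(R)=a^{-1}\log\mathbf E[e^{aR}]$ with $a>0$. Let the losses be bounded and non-constant, and let them have a Gaussian copula with correlation matrix $\Gamma$. Every subgroup always has a stable arrangement if and only if $\Gamma_{ij}\le0$ for all $i\ne j$.*

*Proof.* Sufficiency is Theorem 4.3. Necessity in (a) is Lemma 4.5 with $n=2$.

In (b), suppose that $\Gamma_{ij}>0$. Bivariate normal orthant probabilities increase strictly with the correlation, so Hoeffding's covariance formula gives $\operatorname{Cov}(e^{aX_i},e^{aX_j})>0$. Thus $\pi(X_i+X_j)>\pi(X_i)+\pi(X_j)$, and Lemma 4.5 applies to $\{i,j\}$. ∎

The last two examples show that stability does not follow from (4.1).

EXAMPLE 4.7 (Negative association is not enough). Let $\eta\in\{0,1\}^3$ give probability $1/5$ to each point with exactly one 1, and $1/10$ to each point with two or three. The covariances of $\eta_3$ with $\eta_1$, $\eta_1\eta_2$ and $\eta_1\vee\eta_2$ are $-1/20$, $0$ and $-1/10$. By symmetry $\eta$ is negatively associated.

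Take $X_i=b\eta_i$ and $\pi(R)=\log\mathbf E[e^R]$. Negative association gives (4.2) for the singleton weights. Hence (4.1) holds for all risk averse $\varrho_i$. With $y=e^b-1$, however,

$$e^{\pi(X_1+X_2)}=1+y+\frac{y^2}{5},\qquad e^{\pi(X_N)}=1+\frac{3y}2+\frac{3y^2}5+\frac{y^3}{10}.$$

As $10^{-2}>5^{-3}$, we have $2\pi(X_N)>3\pi(X_1+X_2)$ for large $b$. Giving weight $1/2$ to each pair, we see that the pool of Lemma 4.5 has neither a stable arrangement nor a stable split.

EXAMPLE 4.8 (Subadditivity for independent risks is not enough). Let $p$ be an integer and let $T_k(t)$ be the $k$th moment of the Poisson law with mean $t$. Define

$$\pi(R):=\min\{t\ge0\mid \mathbf E[R^k]\le T_k(t)\text{ for }k=1,\dots,p\}.$$

The monic polynomial $T_k$ has only real non-positive zeros (Harper (1967)). So $T_k^{1/k}$ is a geometric mean of affine functions and is concave on $\mathbb R_+$. Hence $\pi$ is a continuous, monotone, risk averse pricing rule. The binomial formula shows that it is subadditive for independent risks. Therefore (4.1) holds for independent losses and risk averse $\varrho_i$.

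Put $\theta:=2^{-p/2}$ and let $X_1,X_2,X_3$ be independent Bernoulli($\theta$) variables. Take

$$c_i=\theta^2/2,\qquad \varrho_i(L)=\mathbf E\big[(L-(1+\theta^2)/2)^+\big].$$

A pair $S$ can buy $(X_S-1)^+$ at price $\theta^2$ and share the rest equally, so $V(S)=0$. A stable split would force $V(N)=0$. By Corollary 3.3 there would then be a coverage with $\pi(R)\le3\theta^2/2$ and $R\ge3(1-\theta^2)/2$ on $\{X_N=3\}$. Since $j2^{-j}\le1/2$ for integers $j\ge1$, this gives

$$\theta^3\Big(\frac32\Big)^p(1-\theta^2)^p\le T_p(3\theta^2/2)\le\sum_{j\ge1}\frac{(j2^{-j})^p(3/2)^j}{j!}\le2^{-p}e^{3/2}.$$

This is false for large $p$, because $3>2^{3/2}$. For such $p$ no stable split exists.

**Appendix A. Fractional subadditivity under negative dependence.** For independent variables, Theorem A.3 below is known in two cases. The exponential principle gives the inequality of Finner (1992). The variance gives the variance drop lemma, see Madiman and Barron (2007). Madiman (2008) relates inequalities of this kind to cores of games in information theory. Under negative dependence, Duppala et al. (2023) obtain bounds for supermodular and submodular functions in terms of independent copies. Our bound concerns increasing functions and uses their actual laws.

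For binary vectors, Definition 4.2 is the balance condition of Feder and Mihail (1992), and Lemma A.2 adapts their argument. An adaptive choice of the conditioning variable is also used by Garbe and Vondrák (2018).

Recall that $\eta\in\{0,1\}^d$ is *strongly Rayleigh* if its generating polynomial has no zero with all coordinates in the open upper half-plane. Mutually exclusive events, independent multinomial trials and the indicators of a uniform sample without replacement are examples.

PROPOSITION A.1. *The vector $(X_1,\dots,X_n)$ belongs to $\mathcal N$ in each of the following cases:*

(i) *its components are independent;*

(ii) *it has a Gaussian copula with $\Gamma_{ij}\le0$ for $i\ne j$;*

(iii) *$X_i=\sum_{k\in B_i}\eta_kW_k$ with disjoint $B_i$, where $\eta$ is strongly Rayleigh and the $W_k\ge0$ are independent of each other and of $\eta$.*

*Proof.* If $\zeta$ takes finitely many values, then $(\zeta,-\zeta)$ is competing. Joining independent competing vectors gives a competing vector. So (i) follows by discretization.

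A strongly Rayleigh law is a marginal of one with constant sum. Such laws have non-positive correlations and remain strongly Rayleigh when coordinates are fixed. These facts are in Borcea et al. (2009), and they show that $\eta$ is part of a competing vector. Discretizing the $W_k$ gives (iii).

For (ii), note that $\mathcal N$ is closed under increasing transformations of the components. For continuous ones this is the continuous mapping theorem, and every increasing function on $\mathbb R$ is a pointwise limit of continuous increasing ones. It therefore suffices to treat a centred normal vector $G$ with covariance $\Gamma$. By approximation we may take $\Gamma$ positive definite.

The inverse of such a matrix has non-negative entries, so $u:=\Gamma^{-1}(1,\dots,1)^\top$ has positive components. Put $b_{ij}:=-u_iu_j\Gamma_{ij}\ge0$ for $i\ne j$. Then $u_i^2\Gamma_{ii}=u_i+\sum_{j\ne i}b_{ij}$. Hence $(u_iG_i)_i$ has the law of

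$$\Big(\sqrt{u_i}\,\zeta_i+\sum_{j\ne i}\sqrt{b_{ij}}\,\zeta_{ij}\Big)_{i\in N},$$

where the $\zeta_i$ and the $\zeta_{ij}$, $i<j$, are independent standard normal and $\zeta_{ji}:=-\zeta_{ij}$. Discretize these variables. ∎

Let $\xi$ be competing. Call $\{\xi_k>t\}$ a *cut at $k$* if its probability lies in $(0,1)$. Conditioned on a cut or on its complement, $\xi$ is again competing and takes fewer values. Up to an additive constant, $\xi_k$ is a positive linear combination of the indicators of all cuts at $k$. This gives the following selection rule for any integrable $H$.

($*$) If $\sum_{k\in J}\operatorname{Cov}(H,\xi_k)\ge0$ and some $\xi_k$, $k\in J$, is not constant, then $\operatorname{Cov}(H,1_A)\ge0$ for some cut $A$ at an index in $J$.

LEMMA A.2. *Let $\xi$ be competing, let $A$ be a cut at $j$, and let $F$ be an increasing function of $(\xi_k)_{k\ne j}$. Then $\mathbf E[F|A]\le\mathbf E[F]$.*

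*Proof.* We use induction on the number of values of $\xi$. Suppose first that $\xi$ equals a single point $x$ on $A$. For $k\ne j$ we have $1=\mathbf P(\xi_k\ge x_k|A)\le\mathbf P(\xi_k\ge x_k)$. So $F\ge\mathbf E[F|A]$ a.s.

Otherwise, since the sum is constant, some $\xi_k$ with $k\ne j$ is not constant on $A$. The induction hypothesis gives $\operatorname{Cov}(F,\xi_j|A)\le0$, and hence $\sum_{k\ne j}\operatorname{Cov}(F,\xi_k|A)\ge0$. Apply ($*$) under $\mathbf P(\cdot|A)$. We obtain $B=\{\xi_k>s\}$ with $k\ne j$, $0<\mathbf P(B|A)<1$ and $\mathbf E[F|A\cap B]\ge\mathbf E[F|A\cap B^c]$. As $\mathbf P(B|A)\le\mathbf P(B)$,

$$\begin{aligned}\mathbf E[F|A]&\le\mathbf P(B)\,\mathbf E[F|A\cap B]+\mathbf P(B^c)\,\mathbf E[F|A\cap B^c]\\&\le\mathbf P(B)\,\mathbf E[F|B]+\mathbf P(B^c)\,\mathbf E[F|B^c]=\mathbf E[F].\end{aligned}$$

The second step uses the induction hypothesis on $B$ and on $B^c$. It is trivial where $A$ has conditional probability one. ∎

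THEOREM A.3. *Let $(X_1,\dots,X_n)\in\mathcal N$ and $\pi\in\mathcal P$. Let $w_S\ge0$ satisfy $\sum_{S\ni i}w_S\le1$ for all $i$. Let $F_S=f_S((X_i)_{i\in S})\in L^p$, where $f_S:\mathbb R^S\to\mathbb R_+$ is continuous and increasing. Then*

$$\pi\Big(\sum_Sw_SF_S\Big)\le\sum_Sw_S\,\pi(F_S). \tag{A.1}$$

*Proof.* Inequality (A.1) is preserved by suprema and positive linear combinations of rules. For subadditive rules it follows as in case (A) of Theorem 4.3. It remains to treat convex $\pi_v$ and the variance.

*Step 1: one conditioning.* Let $\pi=\pi_v$ be convex. Suppose that $\xi$ is competing and that each $F_S\ge0$ is an increasing function of the $\xi_k$ with $k\in\bigcup_{i\in S}B_i$. We prove (A.1) by induction on the number of values of $\xi$. For a single value both sides agree.

Put $m_S:=\pi(F_S)$ and discard the terms with $m_S=0$, which vanish. Let $s_S>0$ be a subgradient of $v$ at $m_S$, and define

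$$U_S:=\frac{v(F_S)-v(m_S)}{s_S}.$$

These variables are centred, and they are increasing in the same coordinates as $F_S$. Since $\sum_k\xi_k$ is constant, ($*$) gives a cut $A$, at $j$ say, with $\operatorname{Cov}(\sum_Sw_SU_S,1_A)\ge0$. Put $\zeta:=1_A-\mathbf P(A)$ and write $\mathbf E[U_S|1_A]=u_S\zeta$. Then

$$\sum_Sw_Su_S\ge0. \tag{A.2}$$

Let $r_S:=v^{-1}(\mathbf E[v(F_S)|1_A])$. The tower property and the subgradient inequality give

$$\pi(r_S)=m_S,\qquad r_S\le m_S+u_S\zeta. \tag{A.3}$$

Write $F:=\sum_Sw_SF_S$. The induction hypothesis on $A$ and on $A^c$ says that $v^{-1}(\mathbf E[v(F)|1_A])\le\sum_Sw_Sr_S$. Therefore

$$\pi(F)\le\pi\Big(\sum_Sw_Sr_S\Big). \tag{A.4}$$

*Step 2: the two-point inequality.* Let $\mathcal S:=\{S\mid u_S>0\}$. By Lemma A.2, every $S\in\mathcal S$ contains the unique member $i$ with $j\in B_i$. In particular $\mathcal S$ is empty if there is no such member. Hence $\sum_{S\in\mathcal S}w_S\le1$. Put

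$$r_+:=\sum_{S\in\mathcal S}w_Sr_S,\quad m_+:=\sum_{S\in\mathcal S}w_Sm_S,\quad u_+:=\sum_{S\in\mathcal S}w_Su_S,\quad m_-:=\sum_{S\notin\mathcal S}w_Sm_S.$$

Convexity and $\pi(0)=0$ give $\pi(r_+)\le m_+$. By (A.2) there is $\theta\in[0,1]$ with $\sum_{S\notin\mathcal S}w_Su_S=-\theta u_+$. By (A.3), $-u_+\zeta\le m_+-r_+$, and so

$$\sum_Sw_Sr_S\le r_++m_--\theta u_+\zeta\le(1-\theta)r_++\theta m_++m_-.$$

Monotonicity, (4.3) and convexity now yield

$$\pi\Big(\sum_Sw_Sr_S\Big)\le(1-\theta)\pi(r_+)+\theta m_++m_-\le m_++m_-.$$

Together with (A.4) this completes the induction.

*Step 3: limits.* For $\pi_v$ and bounded continuous $f_S$, both sides of (A.1) are continuous under convergence in distribution. So (A.1) holds on $\mathcal N$. Unbounded $f_S$ are handled by passing to $f_S\wedge k$ and using monotone convergence.

For bounded $F$ we have, as $a\downarrow0$,

$$a^{-1}\log\mathbf E[e^{aF}]=\mathbf E[F]+\tfrac a2\operatorname{Var}(F)+O(a^2).$$

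Insert this in (A.1) for the exponential principle. The means cancel, and we obtain (A.1) for the variance and bounded $f_S$. If the right-hand side is finite, the truncations converge in $L^2$, which gives the general case. ∎

**Appendix B. Classical results.** The following statements are used above.

(B1) Let $f,g_1,\dots,g_k$ be real convex functions on a convex set containing a point at which all $g_j<0$. If $x_0$ minimizes $f$ subject to $g_j\le0$, then it minimizes $f+\sum_j\lambda_jg_j$ for some $\lambda_j\ge0$ with $\lambda_jg_j(x_0)=0$ (Luenberger (1969)). We also use the Moreau–Rockafellar sum rule: $\partial(f+g)=\partial f+\partial g$ on a Banach space, for $f$ proper convex and $g$ real, convex and continuous.

(B2) If $M'\le_{\rm cx}M$, there are copies of $M'$ and $M$ on a common space with $\mathbf E[M|M']=M'$ (Strassen (1965)).

(B3) If $X=R+K$ with $R,K\in L^1$, there is an increasing 1-Lipschitz $f$ with $f(X)\le_{\rm cx}R$ and $X-f(X)\le_{\rm cx}K$ (Landsberger and Meilijson (1994), Filipović and Svindland (2008)).

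(B4) Let the sets $C(S)\subseteq\mathbb R^S_+$ be non-empty, closed and stable under increasing coordinates. Suppose that, for all balanced $w$, we have $x\in C(N)$ whenever $(x_i)_{i\in S}\in C(S)$ for all $S$ with $w_S>0$. Then there is $x\in C(N)$ for which no $S$ and $y\in C(S)$ satisfy $y_i<x_i$ for all $i\in S$ (Scarf (1967)).

(B5) For a real set function $V$, the maximum of $x(N)$ subject to $x(S)\le V(S)$ for all $S$ equals the minimum of $\sum_Sw_SV(S)$ over balanced $w$ (Bondareva (1963), Shapley (1967)).
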